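# Multi-task kernel regression is asymptotically a white-noise problem: exact learning curves for every Mercer kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much related tasks help in kernel regression. The known answer rests on a heuristic approximation of Ashton and Sollich for multi-task Gaussian processes. We first prove that this approximation is asymptotically exact for every continuous kernel on a compact space and every input distribution, uniformly in the number of tasks. No condition on eigenvalues or eigenfunctions is needed. We then show that, for separable kernels, related tasks change only the leading constant of the learning curve. They leave this constant unchanged if and only if the single-task curve $\varepsilon(n)$ or its multiple $n\varepsilon(n)$ is slowly varying. The Gaussian kernel satisfies this criterion for every compactly supported input distribution. Finally, we prove that random-design regression over the ball of any Mercer kernel is asymptotically equivalent, in Le Cam's sense, to a white-noise model. Thus, for every bounded loss, task similarity amounts to a reallocation of the sample sizes.

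## I. Introduction

Kernel methods share information between tasks through a kernel defined on pairs of an input and a task label [1], [2]. The value of this sharing is read from the learning curve, which is the expected test error as a function of the sample sizes. A comparison with independent learning requires the leading constants of both curves, since their orders typically agree.

Several works have studied these curves. Opper and Vivarelli [3] bounded the Gaussian process (GP) learning curve from below by a formula in the kernel eigenvalues. Sollich and Halees [4] obtained accurate approximations by neglecting the fluctuations of the posterior covariance. Chai [5] derived bounds for two tasks, and Solnon [7] compared multi-task and single-task oracle risks under a fixed design. Ashton and Sollich [6] extended the approximation of [4] to any number of tasks. From it they predicted that multi-task learning of smooth functions can be asymptotically useless, even for strongly correlated tasks.

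The rigorous theory does not yet cover this prediction in general. Le Gratiet and Garnier [8] proved the eigenvalue formula when the noise variance grows in proportion to the sample size. Other results assume power-law spectra with control of the eigenfunctions [9], [10], or concentration of the features [11], [12]. Mourtada and Rosasco [13] need only a bounded kernel, but at the regularization level of a GP their bounds lose a fixed factor, which hides the effect in question. For general losses, exact constants are transferred from the white-noise model by Le Cam equivalence [14]. Under a random design, this equivalence is known for particular models, such as univariate smoothness classes [15], periodic Sobolev balls with uniform inputs [16], and functional linear regression under spectral and moment conditions [17].

This paper assumes only that the kernel is continuous and the input space is compact. There are two technical difficulties. First, these assumptions do not supply the operator-norm concentration of the empirical covariance on which the usual arguments rely. We use a recursion for the expected posterior covariance instead. Second, Le Cam equivalence requires one coupling of the two models that works for all target functions, and no Fourier or wavelet basis is available to construct it. We obtain it from a minimax argument and a dimension-free bound on the Bures distance.

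We first show that the eigenvalue formula is asymptotically exact (Theorem 1). Second, we compute the multi-task gain and characterize when it disappears (Theorem 2). This confirms the prediction of [6] and reveals a second regime without gain, that of extremely rough kernels. Third, we prove the equivalence with white noise, with an explicit bound (Theorem 3). To our knowledge, Theorems 1 and 3 are new in this generality even for one task.

Section II describes the model, and Section III gives the analysis. Section IV treats three families of kernels. Sections V and VI contain the discussion and conclusions. The lemmas are proved in the appendix.

## II. Method

### A. Problem settings and notations

Let $X$ be a compact metric space. Task $t\in\{1,\dots,T\}$ supplies $n_t\ge1$ examples
$$y=f_t(x)+\sigma_t\xi,\qquad x\sim\mu_t,\quad \xi\sim N(0,1).$$
Here $\sigma_t>0$, the $\mu_t$ are arbitrary Borel probability measures, and all inputs and noises are independent.

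Let $K$ be a continuous positive semidefinite kernel on $X\times\{1,\dots,T\}$. Its reproducing kernel Hilbert space $H$ consists of tuples $f=(f_1,\dots,f_T)$. Put
$$\phi_{x,t}=\frac{K((x,t),\cdot)}{\sigma_t},\qquad A_t=\int\phi_{x,t}\otimes\phi_{x,t}\,d\mu_t(x).$$
We write $\phi_i$ for the feature of the $i$-th example and $\preceq$ for the order on self-adjoint operators.

We use two performance criteria.

In the **average case**, $f$ is a centered GP with covariance $K$. The **learning curve** $\varepsilon_t$ is the expected squared error of the posterior mean of $f_t$ at a fresh input from $\mu_t$. Let $\varepsilon_t^{\rm single}$ be the same quantity when only the examples of task $t$ are used. The **gain ratio** is $q_t=\varepsilon_t/\varepsilon_t^{\rm single}\le1$.

In the **worst case**, $f$ is an unknown element of $\Theta_R=\{f\in H:\|f\|\le R\}$. Let $\mathcal E$ be the experiment of observing the examples. Let $\mathcal W$ be the experiment of observing
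$$Y_t=\frac{\sqrt{n_t}}{\sigma_t}f_t+W_t,\qquad t=1,\dots,T,$$
where the $W_t$ are independent standard white noises on $L^2(\mu_t)$.

The **Le Cam distance** $\Delta(\mathcal E,\mathcal W)$ is the infimum of the numbers $\delta$ with the following property. The data of either experiment can be transformed, by a Markov kernel not depending on $f$, into data within total variation $\delta$ of the other experiment for every $f\in\Theta_R$. In particular, the two minimax risks differ by at most $\Delta(\mathcal E,\mathcal W)$ for every loss with values in $[0,1]$.

A positive function $g$ is **regularly varying with index** $\gamma$ if $g(bh)/g(h)\to b^\gamma$ as $h\to\infty$ for every $b>0$. It is **slowly varying** if $\gamma=0$.

### B. Multi-task GP method

The posterior mean minimizes $\|f\|^2+\sum_i(y_i-f_{t_i}(x_i))^2/\sigma_{t_i}^2$ over $H$. By the Woodbury identity, the posterior variance of $f_t(x)$ is $\sigma_t^2\langle\phi_{x,t},C\phi_{x,t}\rangle$, where
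$$C=\Big(I+\sum_i\phi_i\otimes\phi_i\Big)^{-1}.$$
Hence $\varepsilon_t=\sigma_t^2\operatorname{Tr}(A_t\,\mathbb EC)$. The deterministic counterparts are
$$C_*=\Big(I+\sum_tn_tA_t\Big)^{-1},\qquad \varepsilon_t^*=\sigma_t^2\operatorname{Tr}(A_tC_*).$$

In the **separable model** of [2], [6], we have $\mu_t=\mu$ and $K((x,s),(x',t))=D_{st}k(x,x')$ with $D$ positive definite. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $k$ on $L^2(\mu)$, and assume there is at least one. Define
$$\mathcal N(h)=\sum_j\frac{h\lambda_j}{1+h\lambda_j},\qquad \Lambda=\operatorname{diag}(n_t/\sigma_t^2),\qquad B=\Lambda^{1/2}D\Lambda^{1/2}.$$
The multiple correlation $\rho_t$ of task $t$ with the others is given by $1-\rho_t^2=1/(D_{tt}[D^{-1}]_{tt})$. The following diagonalization is standard (cf. [5], [6]).

**Lemma 1.** *In the separable model, $\varepsilon_t^*=(\sigma_t^2/n_t)[\mathcal N(B)]_{tt}$, where $\mathcal N$ acts on the eigenvalues of $B$. Moreover,*
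$$(1-\rho_t^2)\,\mathcal N(B_{tt})\le\mathcal N\big((1-\rho_t^2)B_{tt}\big)\le[\mathcal N(B)]_{tt}\le\mathcal N(B_{tt}).$$

## III. Asymptotic Performance of Multi-task Kernel Regression

### A. Error analysis in the average case

Let $\delta_t(m)$ be the largest posterior variance of $f_t(x)/\sigma_t$ over $x\in\operatorname{supp}\mu_t$, given only the first $m$ examples of task $t$. Set
$$\eta_t(n)=\min_{0\le m<n}\frac{n\,(1+\mathbb E\delta_t(m))}{n-m}-1.$$
This quantity depends only on the single-task problem of task $t$.

The next lemma turns the one-example-at-a-time recursion of [4] into an inequality. A similar Jensen step appears in the analysis of randomly pivoted Cholesky factorization [18].

**Lemma 2.** *For all integers $0\le m_t<n_t$,*
$$\mathbb EC\preceq\Big(I+\sum_t\frac{n_t-m_t}{1+\mathbb E\delta_t(m_t)}A_t\Big)^{-1}.$$

Continuity and compactness enter through the following lemma. Write $A=\sum_tA_t$ and
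$$v(h)=\max_t\ \sup_{x\in\operatorname{supp}\mu_t}\langle\phi_{x,t},(I+hA)^{-1}\phi_{x,t}\rangle .$$

**Lemma 3.** *We have $\eta_t(n)\to0$ as $n\to\infty$, and $v(h)\to0$ as $h\to\infty$.*

**Theorem 1.** *Let $\eta=\max_t\eta_t(n_t)$. Then*
$$C_*\preceq\mathbb EC\preceq(1+\eta)C_*,\qquad\text{and hence}\qquad \varepsilon_t^*\le\varepsilon_t\le(1+\eta)\varepsilon_t^*.$$
*In particular, $\varepsilon_t=(1+o(1))\varepsilon_t^*$ as $\min_sn_s\to\infty$, whatever the ratios of the sample sizes.*

*Proof.* For $u\in H$,
$$\langle u,Cu\rangle=\sup_w\Big\{2\langle u,w\rangle-\|w\|^2-\sum_i\langle\phi_i,w\rangle^2\Big\}.$$
Taking the expectation inside the supremum gives $\mathbb EC\succeq C_*$, the operator form of the bound in [3]. Lemma 2, with the minimizing $m_t$, gives
$$\mathbb EC\preceq\Big(I+\frac1{1+\eta}\sum_tn_tA_t\Big)^{-1}\preceq(1+\eta)C_*.$$
The last claim follows from Lemma 3. ∎

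Applying Theorem 1 to all tasks and to task $t$ alone, and using Lemma 1, gives the gain ratio.

**Corollary 1.** *In the separable model,*
$$\frac1{1+\eta_t(n_t)}\,\frac{[\mathcal N(B)]_{tt}}{\mathcal N(B_{tt})}\le q_t\le(1+\eta)\,\frac{[\mathcal N(B)]_{tt}}{\mathcal N(B_{tt})}.$$
*In particular, $\liminf q_t\ge1-\rho_t^2>0$ as $n_t\to\infty$, so the order of the learning curve never changes.*

The gain is therefore a Jensen gap of the concave function $\mathcal N$. Its size is governed by
$$\kappa(h)=-h^2\mathcal N''(h)=\sum_j\frac{2h^2\lambda_j^2}{(1+h\lambda_j)^3}.$$

**Lemma 4.** *We have $\kappa(h)/\mathcal N(h)\to0$ as $h\to\infty$ if and only if $\mathcal N$ is regularly varying with index $0$ or $1$.*

**Theorem 2.** *Fix a separable model and a task $t$ with $D_{ts}\ne0$ for some $s\ne t$. Let $n=\sum_sn_s$ run through the integers, with $n_s/n\to p_s>0$ for every $s$, and put $B_0=\lim B/n$.*

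1. *If $\mathcal N$ is regularly varying with index $\gamma$, then*
$$q_t\to\frac{[B_0^\gamma]_{tt}}{([B_0]_{tt})^\gamma}.$$
2. *We have $q_t\to1$ if and only if $\mathcal N$ is regularly varying with index $0$ or $1$. Equivalently, either $n_t\varepsilon_t^{\rm single}$ or $\varepsilon_t^{\rm single}$ is slowly varying in $n_t$.*

*Proof.* Let $\beta$ be the random eigenvalue of $B/n$ whose law satisfies $\mathbb Eg(\beta)=[g(B/n)]_{tt}$ for all $g$. For large $n$, it lies in a fixed interval $[a,1/a]$ with $0<a<1$. Its variance $\sum_{s\ne t}B_{ts}^2/n^2$ tends to a positive limit. Corollary 1 gives
$$q_t=(1+o(1))\,\frac{\mathbb E\mathcal N(n\beta)}{\mathcal N(n\mathbb E\beta)}.$$
Under regular variation, $\mathcal N(nb)/\mathcal N(n)\to b^\gamma$. The convergence is uniform on $[a,1/a]$ by monotonicity, which proves the first claim.

For $b\in[a,1/a]$, the ratio $\mathcal N''(nb)/\mathcal N''(n)$ lies in $[a^3,a^{-3}]$. Taylor's formula therefore gives
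$$\tfrac12a^3\operatorname{Var}(\beta)\,\kappa(n)\le\mathcal N(n\mathbb E\beta)-\mathbb E\mathcal N(n\beta)\le\tfrac12a^{-3}\operatorname{Var}(\beta)\,\kappa(n).$$
Also, $\mathcal N(n\mathbb E\beta)/\mathcal N(n)\in[a,1/a]$. Thus $q_t\to1$ if and only if $\kappa(n)/\mathcal N(n)\to0$. Both functions change by bounded factors on $[n,n+1]$, so Lemma 4 applies. The equivalent form follows from $n_t\varepsilon_t^{\rm single}\sim\sigma_t^2\mathcal N(n_tD_{tt}/\sigma_t^2)$. ∎

### B. Error analysis in the worst case

We return to general $K$ and $\mu_t$. The main tool compares a random sampling operator with its population version. Its bound involves neither the dimension nor the number of examples.

**Lemma 5.** *Let $\phi_1,\dots,\phi_m$ be independent random vectors in $H$. Let $\Gamma\succeq0$ be a bounded operator such that, almost surely, $\langle\phi_i,w\rangle^2\le\langle w,\Gamma w\rangle$ for all $i$ and all $w\in H$. Define $\Phi u=(\langle\phi_i,u\rangle)_{i\le m}$. Let $J$ be a bounded operator from $H$ to a separable Hilbert space $L$ with $J^*J=\mathbb E\Phi^*\Phi$.*

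*Then there is a contraction $U:\mathbb R^m\to L$, depending measurably on $\phi_1,\dots,\phi_m$, such that for every $u\in H$,*
$$\mathbb E\|U\Phi u-Ju\|^2\le\langle u,\Gamma u\rangle,\qquad \mathbb E\|\Phi u-U^*Ju\|^2\le\langle u,\Gamma u\rangle .$$

We apply this lemma to the error of a preliminary estimator.

**Lemma 6.** *Let $h>0$. In either experiment with sample sizes $m_t\ge1$, there is an $H$-valued estimator $\hat f$ such that, for all $f\in\Theta_R$,*
$$\mathbb E\langle\hat f-f,(I+hA)(\hat f-f)\rangle\le R^2+(1+R^2v(0))\,h^2v(h)\sum_t\frac1{m_t}.$$

**Theorem 3.** *If all $n_t\ge2$, then for every $h>0$,*
$$\Delta(\mathcal E,\mathcal W)^2\le R^2v(h)+3\,(1+R^2v(0))\,h^2v(h)^2\sum_t\frac1{n_t}.\tag{1}$$
*Consequently, $\Delta(\mathcal E,\mathcal W)\to0$ as $\min_tn_t\to\infty$, for every continuous kernel and all input distributions.*

*Proof.* We use two facts about white noise. First, for a contraction $U$, an observation $g+W$ can be turned into an observation $Ug+W'$: apply $U$ and add independent Gaussian noise with covariance $I-UU^*$. We denote this operation by $U[\cdot]$. Second, the laws of $g+W$ and $g'+W$ are within total variation $\|g-g'\|/2$.

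We follow the sample-splitting scheme of Nussbaum [19]. Split each $n_t$ into $\lfloor n_t/2\rfloor$ and $\lceil n_t/2\rceil$, both at least $n_t/3$. Then $\mathcal E=\mathcal E_1\otimes\mathcal E_2$. Also, $\mathcal W$ is equivalent to $\mathcal W_1\otimes\mathcal W_2$, because a rotation of the two observations of task $t$ yields $Y_t$ and pure noise. Let $M$ be the right-hand side of (1).

Fix one half, with sizes $m_t$. Put $L=\bigoplus_tL^2(\mu_t)$ and $(Jf)_t=\sqrt{m_t}f_t/\sigma_t$. After dividing the responses by $\sigma_t$, its regression data are the inputs and $y=\Phi f+\xi$. Its white-noise data are $Y=Jf+W$, and $J^*J=\mathbb E\Phi^*\Phi$. By the Cauchy–Schwarz inequality, Lemma 5 applies with $\Gamma=v(h)(I+hA)$.

Compute $\hat f$ from the other half by Lemma 6. Then $u=f-\hat f$ is independent of the fixed half, and $\mathbb E\langle u,\Gamma u\rangle\le M$. Keep the other half unchanged and transform the fixed half as follows.

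- From regression data, output $J\hat f+U[y-\Phi\hat f]$. Given the inputs and the other half, this is a white-noise observation with mean $Jf+(U\Phi-J)u$.
- From white-noise data, draw fresh inputs and output them together with $\Phi\hat f+U^*[Y-J\hat f]$. Conditionally, this vector is Gaussian with identity covariance and mean $\Phi f+(U^*J-\Phi)u$.

By Lemma 5, either transformation has total variation error at most $\sqrt M/2$. Hence
$$\Delta(\mathcal E_1\otimes\mathcal E_2,\ \mathcal E_1\otimes\mathcal W_2)\le\tfrac12\sqrt M,\qquad \Delta(\mathcal E_1\otimes\mathcal W_2,\ \mathcal W_1\otimes\mathcal W_2)\le\tfrac12\sqrt M.$$
The triangle inequality gives (1). For the last claim, let $\min_tn_t\to\infty$, then let $h\to\infty$ and use Lemma 3. ∎

In the separable model, $D^{1/2}\Lambda D^{1/2}$ has the same eigenvalues $b_1,\dots,b_T$ as $B$. Write it as $O\operatorname{diag}(b)O^\top$ with $O$ orthogonal, and substitute $f=D^{1/2}Og$. Then $\|f\|^2=\sum_s\|g_s\|_k^2$, so $D$ disappears from the parameter set.

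**Corollary 2.** *Fix a separable model and let $\min_tn_t\to\infty$. Under this substitution, $\mathcal E$ is asymptotically equivalent to the experiment with task matrix $I$, unit noise, and $\lceil b_s\rceil$ examples of $g_s$ for each $s$.*

*Proof.* The matrix $\Lambda^{1/2}D^{1/2}O\operatorname{diag}(b)^{-1/2}$ is orthogonal. Hence $\mathcal W$ is a rotation of the observations $\sqrt{b_s}\,g_s+W_s$. Rounding each $b_s$ upward changes the mean by a vector of squared norm at most $\lambda_1R^2/(4\min_sb_s)$, which tends to zero. Now apply Theorem 3 to both regression experiments. ∎

### C. Important remarks

*1) The Ashton–Sollich equations are asymptotically exact.* In our notation, the approximation in [6] is $\tilde\varepsilon_t=\sigma_t^2e_t$, where the $e_t\ge0$ solve
$$e_t=\operatorname{Tr}A_t\Big(I+\sum_s\frac{n_s}{1+e_s}A_s\Big)^{-1}.$$
Every solution satisfies $e_t\le\operatorname{Tr}A_t$. Therefore
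$$e_t\le\operatorname{Tr}A_t\Big(I+\frac{n_tA_t}{1+\operatorname{Tr}A_t}\Big)^{-1}\to0 .$$
Since $\varepsilon_t^*\le\tilde\varepsilon_t\le(1+\max_se_s)\varepsilon_t^*$, Theorem 1 gives $\varepsilon_t=(1+o(1))\tilde\varepsilon_t$ as $\min_sn_s\to\infty$.

*2) Theorem 1 is uniform in the number of tasks.* In the separable model, $\delta_t(m)$ is nondecreasing in $D_{tt}/\sigma_t^2$, by (A.1) below. If these ratios are bounded by a fixed constant, then $\eta\to0$ uniformly over $T$ and $D$. Theorem 1 is also an operator inequality, so the same factor $1+\eta$ holds under any test distribution.

*3) Boundedness of the kernel is not enough.* Take one task with $\sigma=1$ on $X=\{0\}\cup\{1/j:j\ge1\}$. Let $k(x,x')=\mathbf 1\{x=x'\}$ and $\mu(\{1/j\})=c/j^2$, where $c=6/\pi^2$. A point observed $N$ times has posterior variance $1/(1+N)$. Averaging over the binomial law of $N$ gives
$$\varepsilon=\sum_j\frac{1-(1-c/j^2)^{n+1}}{n+1}\sim\sqrt{\frac{\pi c}n},\qquad\text{whereas}\qquad\varepsilon^*\sim\frac\pi2\sqrt{\frac cn}.$$
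The ratio tends to $2/\sqrt\pi>1$, so the last claim of Theorem 1 fails for this discontinuous kernel.

*4) What do related tasks contribute?* By Corollary 2, they replace the effective sample sizes $B_{tt}$ by the eigenvalues of $B$. The total $\operatorname{Tr}B$ is conserved. This description holds for every loss with values in $[0,1]$, including losses that depend on $n$. An example is the indicator that a sup-norm error, or a classification error of $\operatorname{sgn}\hat f_t$, exceeds a given threshold.

## IV. Case studies

### A. Kernels of finite smoothness

Suppose $\lambda_j\sim cj^{-1/\gamma}$ with $0<\gamma<1$. An integral comparison gives $\mathcal N(h)\sim(ch)^\gamma\pi\gamma/\sin(\pi\gamma)$. Hence
$$\varepsilon_t\sim\frac{\pi\gamma\,c^\gamma}{\sin(\pi\gamma)}\cdot\frac{\sigma_t^2}{n_t}\,[B^\gamma]_{tt}.$$
Consider $T$ tasks with equal sample sizes and noise levels, unit diagonal in $D$, and a common correlation $\rho\in(0,1)$. Then
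$$q_t\to\frac1T\big(1+(T-1)\rho\big)^\gamma+\Big(1-\frac1T\Big)(1-\rho)^\gamma<1.$$
Brownian motion with uniform inputs has $\gamma=1/2$. A second task with $\rho=0.9$ then lowers the asymptotic error by about $15\%$.

For a Sobolev kernel of order $s>d/2$ on the $d$-dimensional torus with uniform inputs, $v(h)\asymp h^{d/(2s)-1}$. With $n_t\asymp n$ and $h=n^{2s/(2s+d)}$, the bound (1) becomes $\Delta=O(n^{-(2s-d)/(4s+2d)})$. This is the order obtained by Reiß [16]. Theorem 3 also gives $\Delta\to0$ for every other input distribution, including singular ones.

### B. The Gaussian kernel

Ashton and Sollich found the loss of the gain to be most pronounced for this kernel. Upper bounds on its eigenvalues do not imply slow variation. Eigenvalue asymptotics such as Widom's [20] concern regular input distributions. The next lemma needs no such regularity.

**Lemma 7.** *For a Gaussian kernel of any fixed width and any compactly supported probability measure $\mu$ on $\mathbb R^d$, the function $\mathcal N$ is slowly varying.*

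By Corollary 1 and Lemma 1,
$$1\ge q_t\ge\frac{\mathcal N((1-\rho_t^2)B_{tt})}{(1+\eta_t(n_t))\,\mathcal N(B_{tt})}.$$
Fix $D_{tt}$ and $\sigma_t$, and keep $\rho_t^2$ bounded away from one. Then $q_t\to1$ as $n_t\to\infty$, regardless of the number of other tasks and of their sample sizes.

### C. An extremely rough kernel

Let $\mu$ be uniform on $[0,1]$ and
$$k(x,x')=\sum_{j\ge2}\frac{2\cos(2\pi jx)\cos(2\pi jx')}{j\log^2j}.$$
This kernel is continuous, and its eigenvalues are $1/(j\log^2j)$. In the series for $\mathcal N(h)/h$, the terms with $j\ge h$ contribute $(1+o(1))/\log h$. Splitting the remaining terms at $j=h/\log^3h$ shows that they contribute $o(1/\log h)$. Hence $\mathcal N(h)\sim h/\log h$ has index one, and Theorem 2 gives $q_t\to1$. With proportional sample sizes, the gain thus vanishes at both ends of the smoothness scale.

## V. Discussion

Our results require positive Gaussian noise and growing sample sizes. They do not cover noise-free interpolation, or the regime of [6] in which there are many tasks with a bounded number of examples each.

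Theorem 3 is stated for a fixed number of tasks, and its transformations use the input distributions. The contraction in Lemma 5 comes from a compactness argument. It would be useful to have an explicit construction.

It is also natural to ask whether regression with binary labels is equivalent to a white-noise model over every Mercer ball. Lemma 5 deals with the randomness of the inputs, but binary labels would also require a Gaussian approximation of the noise. We leave this question open.

## VI. Conclusions

We have obtained the exact asymptotic learning curve of multi-task GP regression for every Mercer kernel and every input distribution. In the separable model, the gain ratio is asymptotically $[\mathcal N(B)]_{tt}/\mathcal N(B_{tt})$. With proportional sample sizes, it tends to one exactly when $\mathcal N$ is regularly varying with index zero or one. In the worst case, the regression experiment is asymptotically equivalent to white noise, and task similarity acts by redistributing a fixed total of effective samples.

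## Appendix: Proofs

**The proof of Lemma 1.** Represent the features as $D^{1/2}\mathbf e_t\otimes k(x,\cdot)/\sigma_t$, where $\mathbf e_t$ is the $t$-th coordinate vector. Diagonalizing the covariance operator of $k$ gives
$$\varepsilon_t^*=\sum_j\lambda_j[(D^{-1}+\lambda_j\Lambda)^{-1}]_{tt}=\frac{\sigma_t^2}{n_t}\sum_j[\lambda_jB(I+\lambda_jB)^{-1}]_{tt}.$$
This is the stated formula.

Let $\beta$ satisfy $\mathbb Eg(\beta)=[g(B)]_{tt}$ for all $g$. The function $\mathcal N$ is concave, and $s\mapsto\mathcal N(1/s)$ is convex. Jensen's inequality gives
$$\mathcal N(1/\mathbb E\beta^{-1})\le\mathbb E\mathcal N(\beta)\le\mathcal N(\mathbb E\beta).$$
Here $\mathbb E\beta=B_{tt}$ and $1/\mathbb E\beta^{-1}=(1-\rho_t^2)B_{tt}$. The remaining inequality follows from concavity and $\mathcal N(0)=0$. ∎

The next two proofs use the ridge identity, valid for any bounded operator $M$:
$$\langle u,(I+MM^*)^{-1}u\rangle=\min_w\big\{\|u-Mw\|^2+\|w\|^2\big\}.\tag{A.1}$$

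**The proof of Lemma 2.** Condition on the first $m_t$ inputs of every task, and put $r_t=1+\delta_t(m_t)$. Add the remaining examples one at a time.

Let $Q$ be the current posterior covariance operator, and suppose the next feature $\phi$ comes from task $t$. Additional examples only decrease posterior variances, so $1+\langle\phi,Q\phi\rangle\le r_t$ almost surely. The updated operator satisfies
$$Q'=Q-\frac{Q\phi\otimes Q\phi}{1+\langle\phi,Q\phi\rangle}\preceq Q-\frac{Q\phi\otimes Q\phi}{r_t}.$$

Let a bar denote the conditional expectation. The feature $\phi$ is independent of $Q$. Jensen's inequality for $\|A_t^{1/2}Qu\|^2$ gives $\overline{QA_tQ}\succeq\bar QA_t\bar Q$. Therefore
$$\bar Q'\preceq\bar Q-\bar QA_t\bar Q/r_t\preceq(\bar Q^{-1}+A_t/r_t)^{-1}.$$
The last step uses $I-Z\preceq(I+Z)^{-1}$ with $Z=\bar Q^{1/2}A_t\bar Q^{1/2}/r_t$. All inverses are bounded because the features are bounded.

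Initially $\bar Q^{-1}\succeq I$, so induction yields
$$\bar C\preceq\Big(I+\sum_t\frac{n_t-m_t}{r_t}A_t\Big)^{-1}.$$
By (A.1), the quadratic form of the right-hand side at $u$ equals
$$\min_{w_1,\dots,w_T}\Big\{\Big\|u-\sum_t\sqrt{n_t-m_t}\,A_t^{1/2}w_t\Big\|^2+\sum_tr_t\|w_t\|^2\Big\}.$$
This is a minimum of affine functions of $(r_1,\dots,r_T)$, so it is concave. Its expectation is at most its value at $(\mathbb Er_1,\dots,\mathbb Er_T)$, which proves the lemma. ∎

**The proof of Lemma 3.** Fix $\epsilon>0$. Cover $\operatorname{supp}\mu_t$ by finitely many open balls of positive measure on each of which $\phi_{x,t}$ has diameter at most $\epsilon$. Suppose $x$ lies in a ball containing $N\ge1$ sampled inputs. Giving these inputs weight $1/N$ in (A.1) bounds the posterior variance of $f_t(x)/\sigma_t$ by $\epsilon^2+1/N$.

The counts of all the balls tend to infinity almost surely, so $\delta_t(m)\to0$ almost surely. Since $\delta_t(m)\le v(0)$, we get $\mathbb E\delta_t(m)\to0$. Taking $m=\lfloor\sqrt n\rfloor$ shows that $\eta_t(n)\to0$.

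If $f\in\ker A$, then each $f_t$ vanishes $\mu_t$-almost everywhere, and by continuity on all of $\operatorname{supp}\mu_t$. Thus $\phi_{x,t}\perp\ker A$ for $x\in\operatorname{supp}\mu_t$. By the spectral theorem, $\langle\phi_{x,t},(I+hA)^{-1}\phi_{x,t}\rangle$ decreases to zero. It is continuous in $x$, so Dini's theorem gives $v(h)\to0$. ∎

**The proof of Lemma 4.** Let $\iota(h)=h\mathcal N'(h)/\mathcal N(h)\in(0,1)$. If $\iota\to\gamma$, integration shows that $\mathcal N$ is regularly varying with index $\gamma$. Conversely, by concavity,
$$\frac{\mathcal N(bh)-\mathcal N(h)}{(b-1)\mathcal N(h)}$$
is at most $\iota(h)$ for $b>1$ and at least $\iota(h)$ for $b<1$. Letting $h\to\infty$ and then $b\to1$ shows that regular variation with index $\gamma$ implies $\iota\to\gamma$.

Termwise comparison gives $\kappa\le2h\mathcal N'$ and $\kappa\le2(\mathcal N-h\mathcal N')$. Hence $\kappa/\mathcal N\le2\min(\iota,1-\iota)$, which proves sufficiency.

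Now suppose $\kappa/\mathcal N\to0$ and $\limsup\iota>0$. Differentiation gives
$$\frac{d\iota}{d\log h}=\iota(1-\iota)-\frac\kappa{\mathcal N}.$$
Fix $0<\epsilon<\min(1/2,\limsup\iota)$. For all large $h$, this derivative is at least $\epsilon(1-\epsilon)/2$ whenever $\iota\in[\epsilon,1-\epsilon]$. Since $\iota$ exceeds $\epsilon$ at arbitrarily large $h$, it eventually reaches $[1-\epsilon,1)$ and stays there. Thus $\iota\to1$. ∎

Before proving Lemma 5, we record a matrix inequality. For positive semidefinite matrices, the squared Bures distance is
$$\mathsf b(P,Q)=\operatorname{Tr}P+\operatorname{Tr}Q-2\operatorname{Tr}(Q^{1/2}PQ^{1/2})^{1/2}.$$
The following bound combines known facts from quantum information [21], [22]. We include its proof.

**Lemma A.1.** *Let $P,Q$ be positive definite with $Q=\operatorname{diag}(\tau_j)$. Then*
$$\mathsf b(P,Q)\le\sum_{j,l}\frac{2(P-Q)_{jl}^2}{\tau_j+\tau_l}.$$

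*Proof.* Put $Z=Q^{-1/2}(Q^{1/2}PQ^{1/2})^{1/2}Q^{-1/2}$. Then $P=ZQZ$ and $\mathsf b(P,Q)=\operatorname{Tr}Q(Z-I)^2$.

Let $Y=Z^2-I$. Since $Z$ is positive definite, $(Z-I)^2\preceq Y^2$. Since $Y$ commutes with $Z$, we have $\operatorname{Tr}(P-Q)Y=\operatorname{Tr}QY^2$. Therefore
$$\mathsf b(P,Q)\le2\operatorname{Tr}(P-Q)Y-\operatorname{Tr}QY^2=\sum_{j,l}\Big(2(P-Q)_{jl}Y_{jl}-\frac{\tau_j+\tau_l}2Y_{jl}^2\Big).$$
Maximizing each term over $Y_{jl}$ gives the claim. ∎

**The proof of Lemma 5.** For a contraction $U$, both squared norms in the lemma are at most
$$\ell(U,u)=\|\Phi u\|^2+\|Ju\|^2-2\langle U\Phi u,Ju\rangle .$$
This expression is affine in $U$. It suffices to find $U$ with $\mathbb E\ell(U,u)\le\langle u,\Gamma u\rangle$ for all $u$.

*Step 1: a contraction adapted to a finite family.* Fix $u_1,\dots,u_r\in H$, and let $V:\mathbb R^r\to H$ have these vectors as columns. Put
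$$\psi_i=V^*\phi_i,\qquad \hat G=\sum_i\psi_i\psi_i^\top=(\Phi V)^*\Phi V,\qquad G=\mathbb E\hat G=(JV)^*JV.$$
Let $U$ be the partial isometry in the polar decomposition of $M=JV(\Phi V)^*$. It is measurable, being the limit of $M(M^*M+\epsilon I)^{-1/2}$ as $\epsilon\downarrow0$.

We have $\sum_j\langle U\Phi u_j,Ju_j\rangle=\operatorname{Tr}(M^*M)^{1/2}$. The matrices $M^*M=\Phi VG(\Phi V)^*$ and $G^{1/2}\hat GG^{1/2}$ have the same nonzero eigenvalues. Hence
$$\sum_j\ell(U,u_j)=\mathsf b(\hat G,G).$$

*Step 2: the expected Bures distance.* Let $\epsilon>0$ and $Q=G+\epsilon I$. Work in an orthonormal eigenbasis of $Q$, with eigenvalues $\tau_j$. By independence,
$$\mathbb E(\hat G-G)_{jl}^2\le\sum_i\mathbb E\psi_{ij}^2\psi_{il}^2 .$$
Lemma A.1 and the identity $(\tau_j+\tau_l)^{-1}=\int_0^\infty e^{-s(\tau_j+\tau_l)}ds$ give
$$\mathbb E\,\mathsf b(\hat G+\epsilon I,Q)\le2\int_0^\infty\sum_i\mathbb E\langle\psi_i,e^{-sQ}\psi_i\rangle^2\,ds.$$

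Now $\langle\psi_i,e^{-sQ}\psi_i\rangle=\langle\phi_i,w\rangle$ with $w=Ve^{-sQ}\psi_i$. The hypothesis bounds its square by $\langle w,\Gamma w\rangle$. Since $\sum_i\mathbb E\psi_i\psi_i^\top=G$, the right-hand side above is at most
$$2\int_0^\infty\operatorname{Tr}\big(V^*\Gamma V\,e^{-sQ}Ge^{-sQ}\big)\,ds=\operatorname{Tr}\big(V^*\Gamma V\,GQ^{-1}\big)\le\operatorname{Tr}V^*\Gamma V .$$
Letting $\epsilon\downarrow0$ and using Fatou's lemma, we obtain
$$\sum_j\mathbb E\ell(U,u_j)\le\sum_j\langle u_j,\Gamma u_j\rangle.\tag{A.2}$$

*Step 3: one contraction for all vectors.* Let $\mathcal U$ be the set of contractions $\mathbb R^m\to L$ that depend measurably on $\phi_1,\dots,\phi_m$. It is a closed, bounded, convex subset of the Hilbert space with norm $(\mathbb E\|U\|_{\rm HS}^2)^{1/2}$. It is therefore weakly compact. The function
$$F(U,u)=\mathbb E\ell(U,u)-\langle u,\Gamma u\rangle$$
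is affine and weakly continuous in $U$, and homogeneous of degree two in $u$.

Fix $u_1,\dots,u_r$. For a probability vector $\pi$, applying (A.2) to the vectors $\sqrt{\pi_j}\,u_j$ gives
$$\min_{U\in\mathcal U}\sum_j\pi_jF(U,u_j)\le0 .$$
The minimax theorem [23] allows us to exchange the minimum and maximum of a function that is continuous and affine in each argument on two compact convex sets. It yields $U\in\mathcal U$ with $F(U,u_j)\le0$ for every $j$.

Thus the weakly closed sets $\{U\in\mathcal U:F(U,u)\le0\}$, indexed by $u\in H$, have the finite intersection property. By compactness, they have a common element. ∎

**The proof of Lemma 6.** In the regression experiment, let
$$\hat z=\sum_t\frac1{m_t}\sum_{i\in\text{task }t}\frac{y_i}{\sigma_t}\,\phi_i .$$
In the white-noise experiment, let $\hat z=\sum_tm_t^{-1/2}J_t^*Y_t$, where $J_tf=f_t/\sigma_t\in L^2(\mu_t)$. This is an $H$-valued random vector because $J_t^*J_t=A_t$ has finite trace.

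In both cases $\mathbb E\hat z=Af$. Set $\hat f=h(I+hA)^{-1}\hat z$. Its bias is $-(I+hA)^{-1}f$, which contributes $\langle f,(I+hA)^{-1}f\rangle\le R^2$.

In the regression experiment, $\mathbb E[y_i^2/\sigma_t^2\mid x_i]\le1+R^2v(0)$. The variance therefore contributes at most $h^2(1+R^2v(0))v(h)\sum_t1/m_t$. In the white-noise experiment it contributes
$$h^2\sum_t\frac{\operatorname{Tr}A_t(I+hA)^{-1}}{m_t}\le h^2v(h)\sum_t\frac1{m_t}.$$
Adding the bias and variance terms proves the lemma. ∎

**The proof of Lemma 7.** After rescaling, $k(x,x')=e^{-|x-x'|^2/2}$ and $\mu$ is supported in $\{|x|\le a\}$. If there are finitely many $\lambda_j$, then $\mathcal N$ has a positive finite limit and the claim holds. Assume there are infinitely many.

Let $d\nu=e^{-|x|^2}d\mu$. Let $\mathcal F$ be the reproducing kernel Hilbert space of $e^{\langle x,x'\rangle}$. It consists of the power series $g=\sum_\alpha c_\alpha x^\alpha$ with $\|g\|^2=\sum_\alpha\alpha!\,c_\alpha^2<\infty$. On the series with $\sum_\alpha|\alpha|\,\alpha!\,c_\alpha^2<\infty$, the derivative $\partial_i$ and multiplication by $x_i$ are adjoint, and
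$$\|x_ig\|^2=\|\partial_ig\|^2+\|g\|^2,\qquad \sum_i\|\partial_ig\|^2=\sum_\alpha|\alpha|\,\alpha!\,c_\alpha^2.\tag{A.3}$$

The $\lambda_j$ are the positive eigenvalues of the covariance operator of $\nu$ on $\mathcal F$. Its orthonormal eigenvectors satisfy
$$g_j=\lambda_j^{-1}\int g_j(x)\,e^{\langle x,\cdot\rangle}\,d\nu(x).\tag{A.4}$$
Their coefficients are $O(a^{|\alpha|}/\alpha!)$, so (A.3) applies to them. The functions $\chi_j=g_j/\sqrt{\lambda_j}$ are orthonormal in $L^2(\nu)$.

Fix a coordinate $i$, and put $M_{jl}=\int x_i\chi_j\chi_l\,d\nu$. Differentiating (A.4) gives
$$\langle g,\partial_ig_j\rangle=\lambda_j^{-1}\int x_i\,g\,g_j\,d\nu\qquad\text{for all }g\in\mathcal F.$$
Hence $\partial_ig_j$ lies in the closed span of the $g_l$, and $\langle g_l,\partial_ig_j\rangle=M_{jl}\sqrt{\lambda_l/\lambda_j}$. Parseval's identity, adjointness and Bessel's inequality yield
$$\|\partial_ig_j\|^2=\sum_lM_{jl}^2\frac{\lambda_l}{\lambda_j},\qquad \|x_ig_j\|^2\ge\sum_lM_{jl}^2\frac{\lambda_j}{\lambda_l}.$$
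By (A.3), $\sum_lM_{jl}^2(\lambda_j/\lambda_l-\lambda_l/\lambda_j)\le1$.

Let $N=N(\lambda)$ be the number of eigenvalues exceeding $\lambda$, and sum the last inequality over $j\le N$. The terms with $l\le N$ cancel by antisymmetry. We are left with
$$\sum_{j\le N<l}M_{jl}^2\Big(\frac{\lambda_j}{\lambda_l}-\frac{\lambda_l}{\lambda_j}\Big)\le N,\tag{A.5}$$
in which every term is nonnegative.

Put $N'=N(\lambda/2)$, and consider $N<l\le N'$. If $j>N$, then $\lambda_j/\lambda_l\le2$. If $j\le N$, then $\lambda_j/\lambda_l\le1+(\lambda_j/\lambda_l-\lambda_l/\lambda_j)$. Use (A.5) and $\sum_jM_{jl}^2\le\int x_i^2\chi_l^2\,d\nu$, and sum over the coordinates. This gives
$$\sum_{N<l\le N'}\sum_i\|\partial_ig_l\|^2\le dN+2a^2(N'-N).$$

For an integer $r\ge1$, let $\Pi_r$ be the orthogonal projection onto the polynomials of degree less than $r$. Its rank is at most $r^d$. By (A.3), $\sum_i\|\partial_ig_l\|^2\ge r(1-\|\Pi_rg_l\|^2)$. The left-hand side above is therefore at least $r(N'-N-r^d)$, and so
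$$(r-2a^2)(N'-N)\le dN+r^{d+1}.$$
Let $\lambda\to0$, so that $N\to\infty$, and then let $r\to\infty$. We obtain $N(\lambda/2)/N(\lambda)\to1$.

By monotonicity, $N(s\lambda)/N(\lambda)\to1$ for every $s>0$. For all small $\lambda$, iterating $N(\lambda/2)\le\sqrt2N(\lambda)$ also gives $N(s\lambda)\le\sqrt2\max(1,s^{-1/2})N(\lambda)$ for every $s>0$. Dominated convergence now shows that
$$\mathcal N(h)=\int_0^\infty\frac{N(s/h)}{(1+s)^2}\,ds\sim N(1/h),$$
which is slowly varying. ∎
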